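\documentclass[10pt,a4paper,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newenvironment{pf}{\par\noindent\hspace{1em}{\it Proof:}\ }{\hfill$\blacksquare$\par\smallskip}

\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\df}{def}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\conv}{\mathop{\circledast}}

\begin{document}

\title{On the Additivity of Decoding Thresholds for\\ High-Rate Product Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal decoding of products of binary linear codes over the binary
symmetric channel (BSC), and show that at low noise the thresholds of the
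components add. Fix $D\geq 2$ and $\epsilon>0$, and let
$p\leq(1-\epsilon)(p_1+\dots+p_D)$ be small. Suppose that the $a$th of $D$
component codes has length at least $1/p$, and block error probability at most
$1/\ln^2(1/p)$ on $\BSC(p_a)$. Then on $\BSC(p)$ their product has bit error
rate $O(p/\ln\ln(1/p))$. So does every generalized product code built from them
in which two component words share at most one position. If the components also
have relative distance $\Omega(p)$, and their lengths times $p$ tend to
infinity, then the block error probability of the product tends to zero. Under
these conditions tensoring preserves capacity on the BSC as the rates tend to
one. No symmetry or randomness of the codes is needed.
\end{abstract}

\section{Introduction}

The product of two binary linear codes \cite{Eli54} consists of the arrays whose
rows lie in the first code and whose columns lie in the second. When both rates
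are close to one, the redundancy of the product is nearly the sum of the two
redundancies. This is the regime in which product codes, and relatives such as
staircase codes \cite{Smi12}, are used for storage and optical transmission. One
would like to know what the second half of the redundancy buys.

Schwartz, Siegel and Vardy \cite{SSV05} analyzed the decoder which alternates
between rows and columns and never miscorrects. For components of length $n$
that correct $\alpha n$ errors, they found a threshold at channel error
probability $\alpha$. The row code attains this by itself, and they concluded
that the column code is wasted. For components that correct a constant number
$t$ of errors, the threshold with unlimited rounds is that of the $(t+1)$-core
of a random graph \cite{JusHoh07,Hag17}, which is again about $t/n$ when $t$ is
large. These results concern one decoder. They do not say whether the loss lies
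in the decoder or in the code.

For erasures, this question was recently settled by Pfister, Sprumont and
Z\'emor \cite{PSZ26}. Under mild conditions, a product of codes that achieve
erasure capacity also achieves it. Their proof rests on the supermodularity of
the dimension of the erased subcode, and so is specific to erasures. Converting
it into a statement about errors by the method of \cite{HSS21} gives, at
redundancy $\rho$, a noise level of order only $\rho^2$.

For errors, capacity is known to be approached by special constructions. Some
place almost all of the redundancy in one component \cite{BarZem02,ASS26}.
Others use spatially coupled random graphs \cite{JPN17}, or the symmetry and
nesting of Reed--Muller codes \cite{PfiRee25}. For arbitrary high-rate
components with thresholds $p_1$ and $p_2$, we know of no earlier guarantee that
goes substantially beyond $\max(p_1,p_2)$.

In this work we show that the guarantee is $p_1+p_2$, up to a factor that tends
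to one as the noise tends to zero. Components that achieve capacity show that
this is best possible. The components are black boxes. For the bit error rate
(Theorem~\ref{th:bit}) we need only that at noise level $p$ they have length at
least $1/p$, and that at their own noise levels they fail with probability at
most $1/\ln^2(1/p)$. The result holds for any fixed number of directions, and
for Tanner codes \cite{Tan81} on any simple bipartite graph. For the block error
probability of a product (Theorem~\ref{th:block}) we also need relative distance
$\Omega(p)$. In the setting of \cite{SSV05}, with $\alpha$ a small constant, it
follows that the product of \emph{any} two codes correcting $\alpha n$ errors
withstands a fraction of almost $2\alpha$ random errors. All of our results
concern optimal decoding, and we do not give an efficient algorithm.

The proof has two parts. The first is an inequality which bounds the number of
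error patterns with equal syndromes. It moves the errors that the columns are
responsible for into a few rows, after which the other rows can be decoded. The
idea of concentrating noise in this way comes from \cite{PSZ26}. Our tool for
doing so is the subharmonicity of $\ln|P|$ for a polynomial $P$, as in the
theory of Mahler measure \cite{Mah62}. The inequality loses a constant factor
per error, and so it does not give unique decoding directly. The second part
obtains this by applying the inequality to hybrids of the true error pattern
and a competing one.

Section~\ref{sec:background} fixes the model. Section~\ref{sec:collision} proves
the inequality. Sections~\ref{sec:bit} and~\ref{sec:block} treat the bit error
case and the block error case, and Section~\ref{sec:conclusion} discusses what
remains open.

\section{Background}
\label{sec:background}

\begin{defn}
Let $\Gamma$ be a set of $N$ \emph{cells}, with $D\geq2$ partitions called
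\emph{directions}. The parts are called \emph{lines}, and any two lines share at
most one cell. Each line $v$ has $n_v$ cells and carries a binary linear code
$C_v$. The \emph{generalized product code} $\cC$ consists of the words whose
restriction to every line $v$ is in $C_v$.
\end{defn}

Lines in directions $1$ and $2$ are called \emph{rows} and \emph{columns}. The
product $C_1\otimes\dots\otimes C_D$ is the case in which $\Gamma$ is a box and
the lines are parallel to its axes. For $D=2$ the cells are the edges of an
arbitrary simple bipartite graph.

We identify a binary word with its support, call it a \emph{pattern}, and write
$X_v=X\cap v$. A random pattern is \emph{$q$-noise} if it contains each cell
independently with probability $q$. A \emph{$q$-thinning} of a pattern keeps each
of its cells independently with probability $q$.

Give the $k$th cell of a line $v$ the cost $1+2^{-k}$, and call the cheapest
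pattern in each coset of $C_v$ its \emph{leader}. Leaders have minimum weight in
their cosets. The maximum-likelihood (ML) block error probability of $C_v$ on
$\BSC(q)$, $q<1/2$, is therefore the probability that $q$-noise is not a leader.
Every subset of a leader is a leader, since a cheaper replacement for the subset
would give a cheaper replacement for the whole.

The \emph{excess} $\ex_v(X)$ is the least number of cells whose deletion turns
$X_v$ into a leader. It is monotone in $X$, and
$\ex_v(X\cup Y)\leq\ex_v(X)+|Y_v|$. A pattern is \emph{$a$-decodable} if its
excess is zero on every line of direction $a$.

Throughout, $p$ is the channel error probability and
$$L=\ln(1/p).$$

\begin{defn}
Let $0<\epsilon<1$. The code $\cC$ is \emph{$(p,\epsilon)$-admissible} if there
are $p_1,\dots,p_D\in(0,1/2)$ such that all the following hold:
\begin{itemize}
\item $p\leq(1-\epsilon)(p_1+\dots+p_D)$.
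\item Every line has $n_v\geq1/p$.
\item For every line $v$ of direction $a$, the ML block error probability of
$C_v$ on $\BSC(p_a)$ is at most $L^{-2}$.
\end{itemize}
\end{defn}

Suppose that $\cC$ is admissible, $v$ has direction $a$, and $\xi$ is $q$-noise
on $v$ with $q\leq\min(p,p_a)$. Then $\xi$ fails to be a leader with probability
at most $L^{-2}$, and $\E|\xi|^2\leq2(pn_v)^2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:excess}
\E\ex_v(\xi)\leq\E\big[|\xi|\,\mathbf{1}_{\xi\text{ is not a leader}}\big]
\leq 2pn_v/L.
\end{equation}

Entropies $H$ are in nats, and $h_2$ is the binary entropy function in bits.

\begin{defn}
The \emph{deficiency} of a random pattern $X$ is $\df(X)=L\,\E|X|-H(X)$. Given
another random variable $Y$, we put $\df(X|Y)=L\,\E|X|-H(X|Y)$.
\end{defn}

We use three standard facts. First, if $X$ lies in a fixed set of $n$ cells,
then comparison with the distribution proportional to $p^{|X|}$ gives
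\begin{equation}
\label{eq:gibbs}
H(X|Y)\leq H(X)\leq L\,\E|X|+pn.
\end{equation}
Thus deficiencies are at least $-pn$. Second, by the subadditivity of entropy,
for any one direction we have
\begin{equation}
\label{eq:super}
\df(X)\geq\sum_{v\text{ in that direction}}\df(X_v).
\end{equation}
Third, $H(X|X')\leq\E|X'|$ whenever $X\subseteq X'$.

\section{The Collision Bound}
\label{sec:collision}

For a complex function $F$ on patterns, and for $\chi\in\{\pm1\}^\Gamma$, let
$\hat F(\chi)=\sum_XF(X)\prod_{e\in X}\chi_e$. The \emph{energy} of $F$ is
\begin{equation}
\label{eq:energy}
\cE(F)=\sum_{X+X'\in\cC}F(X)\overline{F(X')}=\E_\chi|\hat F(\chi)|^2,
\end{equation}
where $\chi$ is a uniformly chosen word of $\cC^\perp$, written with signs. Hence
$\sqrt{\cE}$ is a seminorm, and $\cE(F)\leq\cE(F')$ whenever $|F|\leq F'$.
We write $\conv$ for convolution over $\mathbb{F}_2^\Gamma$, and
$$\|f\|_w^2=\sum_Xw^{|X|}|f(X)|^2,$$
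omitting the subscript when $w=1$. A \emph{leader function} on $v$ is a function
supported on the leaders of $C_v$.

\begin{defn}
A \emph{$\mu$-sample} is a random set $T$ of lines such that each line is in $T$
with probability $\mu$, and the lines crossing any given line are chosen
independently. A cell $e\in v$ is \emph{open for $v$} if the other $D-1$ lines
through $e$ are all in $T$. We denote by $T_a$ the union of the lines of
direction $a$ in $T$.
\end{defn}

The next lemma says that errors may be confined to open cells, at the price of a
constant factor per error.

\begin{lemma}
\label{lem:confine}
Let $T$ be a $\mu$-sample, $0<\mu<1$, and put $K=1+2\mu^{-2(D-1)}$. Let $G$ be
any function, let $V$ be a set of lines, and let $f_v$ be a leader function on
each $v\in V$. There are bounded random leader functions $g_v$, defined jointly
with $T$, such that:
\begin{enumerate}
\item Every pattern in the support of $g_v$ consists of cells open for $v$, and
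is a subset of a pattern in the support of $f_v$.
\item $\E\|g_v\|_w^2\leq\|f_v\|_{Kw}^2$ for all $w\geq1$.
\item $\ln\cE\big(G*\conv_vf_v\big)\leq\E\ln\cE\big(G*\conv_vg_v\big)$.
\end{enumerate}
\end{lemma}
\begin{pf}
Put $\nu=\mu^{D-1}$. Each cell of $v$ is open for $v$ with probability $\nu$.
These events are independent, because no other line contains two cells of $v$.

Let $\pi_+$ and $\pi_-$ be the uniform distributions on the complex discs of
radius $2/\nu$ centered at $+1$ and $-1$. Both discs contain the disc of radius
$2/\nu-1$ centered at $0$, which takes up a fraction $(1-\nu/2)^2\geq1-\nu$ of
each. We can therefore write $\pi_\pm=(1-\nu)\pi_0+\nu\pi'_\pm$ for some
distributions $\pi_0,\pi'_+,\pi'_-$.

Given $T$, draw a pair $(z_e^+,z_e^-)$ independently for every $v\in V$ and
$e\in v$. We suppress $v$ in the notation. If $e$ is open for $v$, the pair is
drawn from $\pi'_+\times\pi'_-$. Otherwise $z_e^+=z_e^-$ is drawn from $\pi_0$.
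For fixed $v$ the pairs are then unconditionally i.i.d., and $z_e^\pm$ has
distribution $\pi_\pm$. Write $z_e^\pm=\omega_e\pm\tau_e$. Then $\tau_e=0$ unless
$e$ is open for $v$, and
$$\E\omega_e=0,\qquad \E|\omega_e|^2+\E|\tau_e|^2=1+2/\nu^2=K.$$
Define
$$g_v(Y)=\prod_{e\in Y}\tau_e\sum_{X\supseteq Y}f_v(X)
\prod_{e\in X\setminus Y}\omega_e.$$
The first claim is clear, and it shows that $g_v$ is a leader function. Since
$\E\omega_e=0$, the cross terms of $\E|g_v(Y)|^2$ vanish. Hence
$$\E\|g_v\|_w^2=\sum_X|f_v(X)|^2\big(w\E|\tau_e|^2+\E|\omega_e|^2\big)^{|X|},$$
which gives the second claim.

For the third, let $P_v(z)=\sum_Xf_v(X)\prod_{e\in X}z_e$ and fix $\chi$. Then
$\hat f_v(\chi)=P_v(\chi)$, while $\hat g_v(\chi)$ is the value of $P_v$ at the
point $(\omega_e+\tau_e\chi_e)_{e\in v}$. The coordinates of this point are
independent, and each is uniform on a disc centered at $\chi_e$. As $\ln|P_v|$ is
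subharmonic in each variable,
$\ln|\hat f_v(\chi)|\leq\E\ln|\hat g_v(\chi)|$.

Let $F=G*\conv_vf_v$ and $F'=G*\conv_vg_v$. Summing over $v$, which requires no
independence between lines, we get $\ln|\hat F(\chi)|\leq\E\ln|\hat F'(\chi)|$.
We may assume that $\cE(F)>0$, and then $\Lambda=\E\ln\cE(F')$ is finite. By
Jensen's inequality,
$$|\hat F(\chi)|^2\leq e^{\Lambda}\exp\E\ln\frac{|\hat F'(\chi)|^2}{\cE(F')}
\leq e^{\Lambda}\,\E\frac{|\hat F'(\chi)|^2}{\cE(F')}.$$
Averaging over $\chi$ and using \eqref{eq:energy} gives $\cE(F)\leq e^\Lambda$.
\end{pf}

If every line contributes a pattern that it could decode alone, then the sum is
in general not decodable line by line. Nevertheless, few such sums collide.

\begin{theorem}
\label{th:collision}
There is a constant $w\geq1$, depending only on $D$, with the following property.
For every generalized product code, every set $V$ of lines, and all leader
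functions $f_v$,
$$\cE\Big(\conv_{v\in V}f_v\Big)\leq\prod_{v\in V}2\|f_v\|_w^2.$$
\end{theorem}
\begin{pf}
Fix the code. Let $\lambda\geq0$ be the least number such that
\begin{equation}
\label{eq:lambda}
\cE\Big(\conv_{v\in V}f_v\Big)\leq\prod_{v\in V}e^{\lambda r_v}\|f_v\|^2
\end{equation}
for all $V$, all integers $r_v\geq0$, and all leader functions $f_v$ supported on
patterns of weight at most $r_v$. There are at most $(N+1)^{r_v}$ such patterns,
so $\lambda\leq\ln(N+1)$ by the Cauchy--Schwarz inequality.

Apply Lemma~\ref{lem:confine} with $G$ the indicator of the empty pattern,
choosing the lines of $T$ independently with probability $1/2$. Expand
$\cE(\conv_vg_v)$ as a sum over two choices of one pattern per factor, whose
totals differ by a codeword. If $v\in V\setminus T$, then no cell of $v$ is open
for another line, so only $g_v$ contributes to $v$. The two choices for $g_v$
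thus differ by a word of $C_v$. Being leaders, they are equal and cancel. Hence
\begin{equation}
\label{eq:factor}
\cE\Big(\conv_{v\in V}g_v\Big)=
\cE\Big(\conv_{v\in V\cap T}g_v\Big)\prod_{v\in V\setminus T}\|g_v\|^2.
\end{equation}
Bound the energy on the right by \eqref{eq:lambda}, and take the expectation of
the logarithm. Since $\E\ln\|g_v\|^2\leq\ln(K^{r_v}\|f_v\|^2)$, we find that
\eqref{eq:lambda} also holds with $\lambda/2+\ln K$ in place of $\lambda$.
Therefore $\lambda\leq2\ln K$.

Finally, split a general $f_v$ into its parts $f_{v,r}$ of weight $r$. By the
triangle inequality for $\sqrt{\cE}$, and then Cauchy--Schwarz,
$$\cE\Big(\conv_vf_v\Big)\leq\prod_v\Big(\sum_{r\geq0}K^r\|f_{v,r}\|\Big)^2
\leq\prod_v2\|f_v\|^2_{2K^2}.$$
Thus $w=2K^2$ will do, where $K=1+2\cdot4^{D-1}$.
\end{pf}

We need an entropy form of this bound. Because $G$ is arbitrary in
Lemma~\ref{lem:confine}, one direction may be charged its actual entropy rather
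than its weight. This gain drives the rest of the paper.

\begin{theorem}
\label{th:entropy}
Suppose that all lines have $n_v\geq1/p$. Let $B=(B_1,\dots,B_D)$ be random
patterns with any joint distribution, where $B_b$ is always $b$-decodable. Let
$S$ be the coset of $\cC$ containing $B_1+\dots+B_D$, and let $T$ be a
$\mu$-sample. Then for every direction $a$,
\begin{multline*}
2H(B)-H(S)\leq L\sum_{b=1}^D\E|B_b|\\
-\E_T\df(B_a\setminus T_a)+O(Np).
\end{multline*}
Here the deficiency is computed for fixed $T$, and the implied constant depends
only on $D$ and $\mu$.
\end{theorem}
\begin{pf}
We use the method of types \cite{CsiKor11} on $m$ disjoint copies of $\cC$, which
again form a generalized product code. Using the same $T$ in every copy gives a
$\mu$-sample of it. Call a sequence of length $m$ \emph{typical} for a
distribution if it stays in the support, and its empirical distribution is within
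$m^{-1/3}$ of it. All $o(m)$ terms refer to $m\to\infty$ with everything else
fixed.

Let $\cB$ be the set of sequences typical for $B_a$, viewed as patterns. Put
$G(X)=p^{|X|/2}$ on $\cB$, and $f_v(X)=p^{|X|/2}$ on the leaders of each line
$v$, with both functions zero elsewhere. Let $V$ consist of the lines not in
direction $a$, and let $F=G*\conv_{v\in V}f_v$.

Let $\tilde B$ be a copy of $B$, conditionally independent given $S$ and with the
same value of $S$. Then $H(B,\tilde B)=2H(B)-H(S)$. Every sequence with empirical
distribution close enough to that of $(B,\tilde B)$, and with the same support,
gives a term of the expansion of $\cE(F)$. All terms are non-negative, so
\begin{equation}
\label{eq:lower}
\frac{\ln\cE(F)}{m}\geq2H(B)-H(S)-L\sum_b\E|B_b|-o(1).
\end{equation}

For the upper bound apply Lemma~\ref{lem:confine}, and fix $T$ and the $g_v$. Let
$G_T(Y)=p^{|Y|/2}$ if $Y=X\setminus T_a$ for some $X\in\cB$, and $G_T(Y)=0$
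otherwise. Counting types gives
$$\ln\|G_T\|^2\leq-m\df(B_a\setminus T_a)+o(m).$$
Let $U$ be the set of lines of direction $a$ in $T$. Pointwise,
$G\leq G_T*\conv_{u\in U}f_u$. On a line of direction $a$ outside $T$, only $G_T$
contributes, and it contributes a leader. Arguing as for \eqref{eq:factor}, and
then applying Theorem~\ref{th:collision},
\begin{align*}
\cE\Big(G*\conv_{v\in V}g_v\Big)
&\leq\|G_T\|^2\,\cE\Big(\conv_{u\in U}f_u*\conv_{v\in V}|g_v|\Big)\\
&\leq\|G_T\|^2\prod_{u\in U}2\|f_u\|_w^2\prod_{v\in V}2\|g_v\|_w^2.
\end{align*}
Every line has $\|f_v\|_{Kw}^2\leq(1+Kwp)^{n_v}$, and there are at most $DmNp$
lines. Taking the expectation of the logarithm, we obtain
$$\frac{\ln\cE(F)}m\leq-\E_T\df(B_a\setminus T_a)+(Kw+1)DNp+o(1).$$
Comparison with \eqref{eq:lower} completes the proof.
\end{pf}

\section{The Bit Error Case}
\label{sec:bit}

In this section $\cC$ is $(p,\epsilon)$-admissible, and $p$ is sufficiently small
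in terms of $\epsilon$ and $D$. Implied constants depend only on $\epsilon$ and
$D$.

\begin{defn}
A pair $(Z,Z')$ of random patterns is \emph{confusable} if each of them is
$p$-noise, and $Z+Z'\in\cC$ always. We write $X=Z\setminus Z'$ and
$X'=Z'\setminus Z$, and call the cells of $X'$ \emph{false errors}.
\end{defn}

The example to keep in mind is that of the channel noise $Z$, and a sample $Z'$
from its posterior distribution given the syndrome. We will show that false
errors are rare. We first prove that a few of the false errors in a row cannot be
predicted from most of its true errors, so that the row can decode them in
addition to its own share. We then use this to show that even all of the false
errors in a column are nearly unpredictable. But the column code predicts a
constant fraction of them.

Let $\theta_a=p_a/p$, and order the directions so that
$\theta_1\geq\theta_2\geq\cdots\geq\theta_D$. Until the proof of
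Theorem~\ref{th:bit} we assume $\theta_1<1$. Since
$\sum_a\theta_a\geq1+\epsilon$, this gives $\theta_2\geq\epsilon/D$. Put
$$\alpha_a=\frac{\theta_a}{\sum_b\theta_b},\qquad
\sigma=\frac{\epsilon^2}{6D},\qquad\eta=L^{-1/2}.$$
Then $\alpha_a\leq\theta_a$ for all $a$, and
\begin{equation}
\label{eq:slack}
\alpha_a+3\sigma\leq\theta_a<1\qquad\text{for }a=1,2.
\end{equation}
We may assume that $\eta\leq\sigma/2$. Give each cell an independent random
\emph{label}, equal to $a$ with probability $\alpha_a$. By default, an error is
the responsibility of the line through it in the direction of its label. Let $T$
contain each line independently with probability $\sigma$. All such auxiliary
choices are independent of each other and of $(Z,Z')$.

\begin{lemma}
\label{lem:hybrid}
Let $(Z,Z')$ be confusable. Let $Y\subseteq X'$, and a partition
$A_1,\dots,A_D$ of $Z\cup Y$, be functions of $(Z,Z')$. Let
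$$\Delta=\sum_{b=1}^D\ \sum_{v\text{ in direction }b}\E\ex_v(A_b).$$
Then $\E_T\df(A_a\setminus T_a)\leq3L\Delta+O(Np)$ for every direction $a$.
\end{lemma}
\begin{pf}
Delete as few cells as possible from each $A_b$ to get a $b$-decodable pattern
$B_b$. Let $Q$ be the set of deleted cells, so that $\E|Q|=\Delta$. Put
$k=\E|Y|$. Then
$$\sum_b\E|B_b|=Np+k-\Delta.$$
The pair $(B,Q)$ determines $Z\cup Y$, which contains $Z$ and has expected weight
at most $2Np$. Since $H(Z)\geq NpL$, applying \eqref{eq:gibbs} to $Q$ gives
$$H(B)\geq L(Np-\Delta)-3Np.$$
The sum of the $B_b$ is $Z+Y+Q$. This lies in the same coset as
$(Z'\setminus Y)+Q$, so by \eqref{eq:gibbs},
$$H(S)\leq L(Np-k+\Delta)+Np.$$
Substitute these three relations in Theorem~\ref{th:entropy}. The terms $LNp$ and
$Lk$ cancel, leaving $\E_T\df(B_a\setminus T_a)\leq2L\Delta+O(Np)$.

Finally, $B_a\setminus T_a$ is a subset of $A_a\setminus T_a$, so its entropy is
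larger by at most $2Np$. Hence
$\df(A_a\setminus T_a)\leq\df(B_a\setminus T_a)+L\Delta+2Np$.
\end{pf}

\begin{lemma}
\label{lem:rows}
Let $(Z,Z')$ be confusable. For each row $i$, let $x_i$ be a
$(1-\sigma)^2$-thinning of $Z_i$, and let $y_i$ be a $\sigma(1-\sigma)$-thinning
of $X'_i$, performed independently. Then
$$\sum_i\df(y_i|x_i)\leq O(Np).$$
\end{lemma}
\begin{pf}
Choose each row and each column independently with probability $\sigma$. Let $R$
be the union of the chosen rows, and $J$ the union of the chosen columns. Put
$Y=X'\cap R\cap J$, and place $Y$ in $A_2$. Place a cell of $Z$ in $A_1$ if it
lies in $J$, and in $A_2$ if it lies in $R\setminus J$. Place every other cell of
$Z$ according to its label.

We bound the excess, averaging over $R$, $J$ and the labels.
\begin{itemize}
\item A chosen column receives a subset of a $\sigma$-thinning of $Z'$, and no
cell of $Z$.
\item Any other column receives a thinning of $Z$ at rate at most
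$\alpha_2+\sigma$.
\item A row, chosen or not, receives a thinning of $Z$ at rate at most
$\alpha_1+\sigma$.
\item A line in direction $b\geq3$ receives a subset of an $\alpha_b$-thinning
of $Z$.
\end{itemize}
By \eqref{eq:excess} and \eqref{eq:slack}, the average of $\Delta$ is at most
$2DNp/L$. Apply Lemma~\ref{lem:hybrid} with $a=2$ for each fixed choice of $R$,
$J$ and the labels. It shows that the average of $\df(A_2\setminus T_2)$ is at
most $O(Np)$.

On a chosen row $i$, the pattern $A_2\setminus T_2$ is the disjoint union of
$$x_i=Z_i\setminus(J\cup T_2)\quad\text{and}\quad y_i=(X'_i\cap J)\setminus T_2.$$
Its deficiency is at least $\df(x_i)+\df(y_i|x_i)$. By \eqref{eq:gibbs} and
\eqref{eq:super}, averaging gives
$$\sigma\sum_i\df(y_i|x_i,J,T_2)-Np\leq O(Np).$$
Dropping the conditioning on $J$ and $T_2$ can only decrease the deficiency. The
sets $Z_i$ and $X'_i$ are disjoint, and their cells lie in distinct columns. Thus
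$x_i$ and $y_i$ are thinnings of the kind stated.
\end{pf}

We now convert this into decodability. The sequential coupling in the proof is
in the spirit of Marton's \cite{Mar86}.

\begin{lemma}
\label{lem:absorb}
Let $(Z,Z')$ be confusable. For each row $i$, let $x'_i$ be a thinning of $Z_i$
at rate $\alpha_1+\eta(1-\alpha_1)$, and let $y'_i$ be an $\eta$-thinning of
$X'_i$, performed independently. Then
$$\sum_i\E\ex_i(x'_i\cup y'_i)=O\Big(Np\Big(\frac1L+\frac{\eta}{\ln L}\Big)\Big).$$
\end{lemma}
\begin{pf}
Put $M=\sigma^2/(2\eta)$. For small $p$ we have $\ln M\geq\frac13\ln L$ and
$Mp<1$. Fix a row $i$, order its cells, and take $x_i,y_i$ from
Lemma~\ref{lem:rows}. Let $q_e$ be the probability that $e\in y_i$, given $x_i$
and the part of $y_i$ before $e$. Let $y_i^*$ be the set of $e\in y_i$ with
$q_e>Mp$.

By the chain rule, $H(y_i|x_i)\leq\sum_e\E[q_e\ln(1/q_e)+q_e]$. Also
$\E q_e\leq p$, and $q\ln(q/p)\geq-p$ for all $q\geq0$. Therefore
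\begin{align*}
\df(y_i|x_i)&\geq\sum_e\E[q_e\ln(q_e/p)]-pn_i\\
&\geq\E|y_i^*|\ln M-2pn_i.
\end{align*}
By Lemma~\ref{lem:rows}, $\sum_i\E|y_i^*|=O(Np/\ln L)$.

Next we build a pattern $\xi\supseteq y_i\setminus y_i^*$. Let $u_e=q_e$ if
$q_e\leq Mp$, and $u_e=0$ otherwise. A cell $e\notin y_i\setminus y_i^*$ is added
to $\xi$ with probability $(Mp-u_e)/(1-u_e)$, using a fresh coin. Given $x_i$,
the part of $y_i$ before $e$, and the earlier coins, the probability that
$e\in\xi$ is exactly $Mp$. Thus $\xi$ is $Mp$-noise, independent of $x_i$.

By \eqref{eq:slack}, $\alpha_1+\eta\leq(1-\sigma)^2$, so we may take $x'_i$ to be
a thinning of $x_i$. We may take $y'_i=y_i\cap\Pi$, where $\Pi$ is independent
noise of rate $\eta/(\sigma(1-\sigma))\leq2\eta/\sigma$. Then
$$\ex_i(x'_i\cup y'_i)\leq\ex_i\big(x'_i\cup(\xi\cap\Pi)\big)+|y_i^*\cap\Pi|.$$
The pattern $x'_i\cup(\xi\cap\Pi)$ is $q$-noise with
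$q\leq(\alpha_1+\eta+\sigma)p\leq p_1$, so \eqref{eq:excess} applies to it. The
last term has mean at most $(2\eta/\sigma)\E|y_i^*|$. Summing over $i$ proves the
lemma.
\end{pf}

We can now state the main result.

\begin{theorem}
\label{th:bit}
For every $D\geq2$ and $0<\epsilon<1$ there are $p_0,c>0$ with the following
property. Let $p\leq p_0$, and let $\cC$ be a $(p,\epsilon)$-admissible
generalized product code with $D$ directions. Then every confusable pair
satisfies
$$\E|Z+Z'|\leq\frac{c\,Np}{\ln\ln(1/p)}.$$
In particular, optimal bitwise decoding of $\cC$ on $\BSC(p)$ has bit error rate
at most $cp/\ln\ln(1/p)$.
\end{theorem}
\begin{pf}
Suppose first that $\theta_1\geq1$. On each row $i$, the patterns $Z_i$ and
$Z'_i$ have the same coset leader. A pattern $\xi$ which is not a leader is within
distance $2|\xi|$ of its leader. So \eqref{eq:excess} gives $\E|Z+Z'|\leq8Np/L$.

Now let $\theta_1<1$. Choose each column independently with probability $\eta$,
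and let $J$ be the union of the chosen columns. Put $Y=X'\cap J$. Place all of
$(Z\cup Z')\cap J$ in $A_1$, and place the cells of $Z\setminus J$ according to
their labels. Each row of $A_1$ is distributed as in Lemma~\ref{lem:absorb}, and
the other directions are covered by \eqref{eq:excess}. Apply
Lemma~\ref{lem:hybrid} with $a=1$, and average over $J$ and the labels. The
average of $\df(A_1\setminus T_1)$ is then at most $O(Np(1+\eta L/\ln L))$.
Splitting this deficiency by columns, using \eqref{eq:gibbs} and
\eqref{eq:super}, gives
\begin{equation}
\label{eq:columns}
\eta\sum_j\E_T\df\big((Z_j\cup Z'_j)\setminus T_1\big)
\leq O\Big(Np+\frac{Np\,\eta L}{\ln L}\Big).
\end{equation}

It remains to bound the left side from below. Fix a column $j$, and let
$k_j=\E|X'_j|$. Since $\E|Z_j|=\E|Z'_j|$, we also have $\E|X_j|=k_j$. Take a
$\theta_2$-thinning of $X'_j$, and delete as few cells as possible from it to
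obtain a leader $\ell$. The thinning is a subset of $p_2$-noise, so by
\eqref{eq:excess},
$$\E|X'_j\setminus\ell|\leq(1-\theta_2)k_j+2pn_j/L.$$
Now $X_j+X'_j\in C_j$, so $\ell$ is the leader of the coset of
$X_j+(X'_j\setminus\ell)$. For fixed $T$, the pattern
$(Z_j\cup Z'_j)\setminus T_1$ is therefore determined by the four patterns
$$Z_j\setminus T_1,\quad X_j\setminus T_1,\quad X_j\cap T_1,\quad
X'_j\setminus\ell.$$
The second is a subset of the first, and we apply \eqref{eq:gibbs} to the other
three. Averaged over $T$, the entropy is at most
$$L\big[(1-\sigma)pn_j+\sigma k_j+(1-\theta_2)k_j\big]+6pn_j,$$
while the expected weight is $(1-\sigma)(pn_j+k_j)$. The average deficiency is
thus at least $(\theta_2-2\sigma)Lk_j-6pn_j$, and $\theta_2-2\sigma\geq\sigma$.
Substituting in \eqref{eq:columns},
$$\E|X'|=O\Big(\frac{Np}{\eta L}+\frac{Np}{\ln L}\Big)
=O\Big(\frac{Np}{\ln L}\Big).$$
Since $\E|Z+Z'|=2\E|X'|$, the first claim follows.

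For the second, let $Z$ be the channel noise, and let the decoder draw $Z'$ from
the posterior distribution given the syndrome. The pair is confusable, and the
decoder errs exactly on $Z+Z'$. The optimal decoder does no worse.
\end{pf}

\section{The Block Error Case}
\label{sec:block}

We now turn to the product $\cC=C_1\otimes\dots\otimes C_D$. Let $C_a$ have length
$n_a$, rate $R_a$ and minimum distance $d_a$. Then $\cC$ has distance
$d=\prod_ad_a$. Let $P_B(q)$ be its ML block error probability on $\BSC(q)$. We
use the following sharp-threshold theorem, in which $\Phi$ is the standard normal
distribution function.

\begin{theorem}[\cite{TilZem00}]
\label{th:tz}
For a binary linear code of distance $d$, let $P_B(q^*)=1/2$. Then for $q<q^*$,
$$P_B(q)\leq1-\Phi\Big(\sqrt d\,\big(\phi(q^*)-\phi(q)\big)\Big),$$
where $\phi(q)=\sqrt{-\ln(1-q)}$.
\end{theorem}

\begin{theorem}
\label{th:block}
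For every $D\geq2$ and $0<\epsilon,\kappa<1$ there are $p_0,c>0$ with the
following property. Let $p\leq p_0$, let $C_1\otimes\dots\otimes C_D$ be
$(p,\epsilon)$-admissible, and suppose that $d_a\geq\kappa pn_a\geq8D^2$ for all
$a$. Then
$$P_B(p)\leq\min\Big\{\frac{c}{\ln\ln(1/p)}+2^{-d},\ e^{-\epsilon^2pd/50}\Big\}.$$
In particular, $P_B(p)\to0$ along any sequence of such codes and channels with
$d\to\infty$.
\end{theorem}
\begin{pf}
We prove the first bound assuming only $\kappa pn_a\geq4D^2$. Let $\gamma<\kappa$
be a small constant, depending on $\kappa$ and $D$. For $1\leq k\leq\gamma Np$, we
bound the probability that $p$-noise covers at least half of some codeword of
weight $k$. Put $x=k/(\kappa Np)\leq\gamma/\kappa$.

Such a codeword meets at most $k/d_a\leq xN/n_a$ of the $N/n_a$ lines of
direction $a$. The number of ways to choose at most that many lines in each
direction is at most
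$$\prod_a(e/x)^{xN/n_a}\leq(e/x)^{k/(4D)}.$$
By the Loomis--Whitney inequality \cite{LooWhi49}, at most $x^{D/(D-1)}N$ cells
have all of their lines chosen. By the Chernoff bound, these cells contain $k/2$
or more errors with probability at most $(2ex^{1/(D-1)}/\kappa)^{k/2}$. The union
bound is therefore at most
$$\big(2e^2x^{1/(2D)}/\kappa\big)^{k/2}\leq4^{-k},$$
provided that $\gamma$ is small enough.

Let $Z'$ be a posterior sample as before. If $Z\neq Z'$, then one of the two
covers at least half of the nonzero codeword $Z+Z'$. Using Markov's inequality
for the larger weights,
$$P_B(p)\leq\Pr[Z\neq Z']\leq\frac{\E|Z+Z'|}{\gamma Np}+2\sum_{k\geq d}4^{-k}.$$
Theorem~\ref{th:bit} now gives the first bound.

For the second, let $p'=(1+\epsilon/2)p$. The code is
$(p',\epsilon/2)$-admissible, and $d_a\geq(\kappa/2)p'n_a\geq4D^2$. If $p_0$ is
small, the first bound gives $P_B(p')<1/2$. Since $\phi'(q)\geq1/(2\sqrt q)$, we
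have
$$\phi(p')-\phi(p)\geq\sqrt{p'}-\sqrt p\geq\epsilon\sqrt p/5.$$
Theorem~\ref{th:tz} and $1-\Phi(s)\leq e^{-s^2/2}$ give the second bound. For the
last claim, use the first bound when $p\leq d^{-1/2}$, and the second otherwise.
\end{pf}

The distance hypothesis is cheap to enforce. Intersecting $C_a$ with a Varshamov
code gives it distance at least $\kappa pn_a$, and does not increase its error
probability. This costs at most $n_ah_2(\kappa p)+1$ further checks, and $\kappa$
may be any positive constant.

To compare with capacity, note that as $x_1+\dots+x_D\to0$,
\begin{equation}
\label{eq:add}
h_2\Big(\beta\sum_ax_a\Big)=(\beta+o(1))\sum_ah_2(x_a)
\end{equation}
for every fixed $\beta>0$. Also, a generalized product of codes of rates $R_a$
has redundancy at most $\sum_a(1-R_a)$. Following \cite{JPN17}, we measure the
gap to capacity as a fraction of the redundancy. Let $p_a^*<1/2$ be the Shannon
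limit of $C_a$, so that $h_2(p_a^*)=1-R_a$.

\begin{cor}
\label{cor:vanishing}
Let $C_1,\dots,C_D$ be sequences of codes whose redundancies $1-R_a$ tend to zero
and are of the same order, with $p_a^*n_a\to\infty$. Suppose that for every fixed
$0<\delta<1$, the ML block error probability of $C_a$ on $\BSC((1-\delta)p_a^*)$
is $o(1/\ln^2(1/p_a^*))$. Fix $0<\epsilon<1$, and let
$p=(1-\epsilon)\sum_ap_a^*$. Then
$$h_2(p)=(1-\epsilon+o(1))\sum_a(1-R_a),$$
and on $\BSC(p)$ the following hold:
\begin{itemize}
\item Every generalized product of these codes has optimal bit error rate $o(p)$.
\item If $d_a=\Omega(p_a^*n_a)$ for all $a$, then their product has $P_B(p)\to0$.
\end{itemize}
\end{cor}
\begin{pf}
With $p_a=(1-\epsilon/2)p_a^*$, the codes are eventually
$(p,\epsilon/2)$-admissible. Apply \eqref{eq:add} and Theorems~\ref{th:bit}
and~\ref{th:block}.
\end{pf}

At fixed rates the conclusion extends to all binary memoryless symmetric (BMS)
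channels.

\begin{cor}
\label{cor:fixed}
For every $D\geq2$ and $0<\epsilon,\kappa<1$ there is $\rho_0>0$ with the
following property. Let $C_1,\dots,C_D$ be sequences of codes of growing lengths,
with limiting rates $R_a\in[1-\rho_0,1)$, which achieve the capacity of the BSC
under block ML decoding. Let $R=\prod_aR_a$, and suppose that
$d_a/n_a\geq\kappa h_2^{-1}(1-R)$ for all $a$. Then their product has ML block
error probability $e^{-\Omega(N)}$ on every BMS channel of capacity at least
$R+\epsilon(1-R)$.
\end{cor}
\begin{pf}
Take $p_a=(1-\epsilon/4)p_a^*$ and $p=(1-\epsilon/4)\sum_ap_a$. For small
$\rho_0$, \eqref{eq:add} gives $h_2(p)\geq(1-\epsilon)(1-R)$. Also
$h_2^{-1}(1-R)\geq p/D$, so Theorem~\ref{th:block} applies. As $d=\Omega(N)$, it
gives $P_B(p)=e^{-\Omega(N)}$.

By Fano's inequality, the conditional entropy of the codeword given the output of
$\BSC(p)$ is $e^{-\Omega(N)}$. The BSC is the least capable BMS channel of its
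capacity, and this order tensorizes \cite{Sas11}. Thus the conditional entropy is
no larger on any BMS channel of capacity at least $1-h_2(p)$. It bounds the ML
error probability from above.
\end{pf}

Finally, we return to components that are known only to correct $t$ errors.

\begin{cor}
\label{cor:t}
For every $0<\epsilon<1$ there is $\alpha_0>0$ with the following property. Let
$C_1,C_2$ be binary linear codes of length $n$ that correct $t$ errors, where
$t\leq\alpha_0n$ and $t/\ln\ln n\to\infty$. Then $C_1\otimes C_2$ has
$P_B\big((2-\epsilon)t/n\big)\to0$.
\end{cor}
\begin{pf}
Take $p=(2-\epsilon)t/n$ and $p_1=p_2=(1-\epsilon/4)t/n$. By the Chernoff bound,
each component fails with probability $e^{-\Omega(t)}\leq L^{-2}$. Thus the
product is $(p,\epsilon/4)$-admissible. Since $d_a>2t>pn\to\infty$,
Theorem~\ref{th:block} applies.
\end{pf}

For BCH components with $t=n^{o(1)}$, the product has redundancy at most
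$(1+o(1))h_2(2t/n)$. So when also $t/\ln\ln n\to\infty$, products of BCH codes
achieve capacity, and the constant $2$ in Corollary~\ref{cor:t} cannot be
improved. Table~\ref{tab:summary} collects the general bounds.

\begin{table}[h]
\caption{Optimal decoding of $(p,\epsilon)$-admissible codes on $\BSC(p)$, for
$p\leq p_0$}
\label{tab:summary}
\begin{center}
\begin{tabular}{|p{1.45in}|p{1.45in}|}
\hline
Code & Performance\\
\hline\hline
Any generalized product & Bit error rate $O(p/\ln\ln(1/p))$\\
\hline
Product, $d_a\geq\kappa pn_a\to\infty$ & Block error probability $o(1)$\\
\hline
The same, with $p$ fixed & Block error probability $e^{-\Omega(N)}$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

We showed that at low noise, under optimal decoding, the BSC thresholds of
admissible component codes add. In particular, the column code of a high-rate
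product is not wasted. With equal components that achieve capacity, it doubles
the tolerable noise, and the factor of two lost by iterated bounded-distance
decoding is due to the decoder. For the bit error rate, the way in which the
component words are interleaved is immaterial, as long as two of them share at
most one position.

The results have several limits. They are asymptotic in the noise level, and the
constant $p_0$ given by the proof is very small. We have not shown that tensoring
preserves BSC capacity exactly at a fixed rate. At redundancy $\rho$,
Corollary~\ref{cor:fixed} leaves a gap of $o(\rho)$, and a method that loses a
constant factor per error cannot close it. We also do not know whether the
distance hypothesis of Theorem~\ref{th:block} is needed. Without it,
Theorem~\ref{th:bit} gives a bit error rate that is small compared with $p$, but
not one that vanishes at fixed $p$. Finally, it is open whether a polynomial-time
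decoder can approach the sum of the thresholds for two equal BCH components.

\end{document}
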